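# Cyclic versus simultaneous iterations for the minimum-norm common fixed point of nonexpansive mappings: the attainable pairs of convergence orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the speeds of the relaxed cyclic and simultaneous iterations for the minimum-norm common fixed point $x^*$ can differ on one finite family of nonexpansive mappings in Hilbert space. The relaxation factors are constants in $(0,1)$, the weights are fixed and positive, and the regularization parameters decrease to zero with $1/t_{n+1}-1/t_n\to0$. The order of an iteration is the supremum of the $\theta\le1$ for which $\|x_n-x^*\|=O(t_n^\theta)$. If either iteration has order $\theta$, then the other has order at least $\theta/2$ for uniform weights, and at least $\theta/(4-2\theta)$ for other weights. For affine mappings of the whole space, the bounds are $\min\{\theta,1/2\}$ and $\theta/2$. In all four cases, every pair of orders allowed by the bounds occurs in $\ell^2$. For the gradient-projection mappings of a consistent multiple-set split feasibility problem, the bounds for uniform weights hold for all weights.

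**Keywords:** Common fixed point, minimum-norm, cyclic iteration, simultaneous iteration, order of convergence, converse theorem.

**MSC:** 47H09, 47H10, 47J25, 90C25.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Let $T_1,\dots,T_N:C\to C$, $N\ge2$, be nonexpansive mappings with $F:=\bigcap_i\mathrm{Fix}(T_i)\ne\emptyset$. When $F$ is the solution set of a reconstruction problem, the solution usually wanted is the one of least norm, $x^*=P_F0$.

For one mapping, Cui and Liu [6] and Yao and Xu [20] computed $x^*$ by projected versions of the methods of Browder [3] and Halpern [8]. Liu and Cui [13] treated finite families, following the cyclic method of Bauschke [2]. Tang and Zong [17] added a relaxation factor. With a constant factor $\alpha\in(0,1)$ and fixed weights $\lambda_i>0$, $\sum_i\lambda_i=1$, their cyclic iteration is

$$x_{n+1}=(1-\alpha)x_n+\alpha P_C\big((1-t_n)T_{[n+1]}x_n\big),\tag{1.1}$$

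where $[n]\in\{1,\dots,N\}$ is congruent to $n$ modulo $N$. Their simultaneous iterations are

$$x_{n+1}=(1-\alpha)x_n+\alpha P_C\Big((1-t_n)\sum_i\lambda_iT_ix_n\Big),\tag{1.2}$$

$$x_{n+1}=(1-\alpha)x_n+\alpha\sum_i\lambda_iP_C\big((1-t_n)T_ix_n\big).\tag{1.3}$$

In [17], the cyclic structure is associated with row-action computation and the simultaneous one with parallel computation. Since the limit is the same, we ask what the choice can cost. *If one iteration is fast on a given family, how slow can the other be on that family?*

We assume throughout that

$$1>t_0\ge t_1\ge\cdots>0,\qquad t_n\to0,\qquad \frac1{t_{n+1}}-\frac1{t_n}\to0.\tag{1.4}$$

This allows $t_n=(n+2)^{-b}$ with $0<b<1$, and $t_n=\log(n+3)/(n+3)$. It excludes $t_n=c/n$. A *scheme* is one of (1.1)–(1.3) with its own choice of parameters. The *weight vector* of (1.2) and (1.3) is $\lambda$, and that of (1.1) is $(1/N,\dots,1/N)$. The *order* of a scheme on a given family is

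$$\sup\{\theta\in[0,1]:\ \|x_n-x^*\|=O(t_n^\theta)\}.$$

We call the family *affine* if $C=H$ and every $T_i$ is affine. For two schemes with weight vectors $\lambda$ and $\mu$, define $\varphi(\theta)$ by the following table.

| $\varphi(\theta)$ | $\lambda=\mu$ | $\lambda\ne\mu$ |
|---|---|---|
| arbitrary families | $\theta/2$ | $\theta/(4-2\theta)$ |
| affine families | $\min\{\theta,1/2\}$ | $\theta/2$ |

We prove that a given cyclic scheme and a given simultaneous scheme have orders $\theta$ and $\sigma$ on some family of the indicated class if and only if

$$\sigma\ge\varphi(\theta)\quad\text{and}\quad\theta\ge\varphi(\sigma).$$

Thus polynomial convergence is a property of the family alone, although either scheme can be the faster one.

Most known rates for such iterations concern residuals; see Leuştean and Nicolae [11] and Lieder [12]. The closest result on the norm error is due to Barros, Guigues, Behling and Santos [1]. For projection-type operators in Euclidean space, they obtain $O(t_n^{\gamma/(4-2\gamma)})$ from a Hölder error bound with exponent $\gamma$. We assume no error bound: the hypothesis is the speed of another scheme. Reich and Zalas [16] compare cyclic and simultaneous methods on individual problems, for two subspaces of a Euclidean space and without regularization.

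Passing from a rate to a property of the solution is the idea of converse theorems in regularization theory; see Flemming [7]. The inner product that we use for this purpose appears in the variational source conditions of Hofmann, Kaltenbacher and Resmerita [9]. Our affine threshold $1/2$ parallels Kato's theorem on fractional powers of an accretive operator and its adjoint [10], which was applied to Lavrentiev regularization in [15]. The proofs below do not depend on these results.

Section 2 fixes the notation. Section 3 proves the comparison theorem and constructs the examples. Section 4 treats split feasibility, and Section 5 concludes.

## 2. Preliminaries

We translate $x^*$ to the origin and write $u$ for the position of the old origin. Thus $0=P_Fu$, the error is $\|x_n\|$, and each expression $P_C((1-t)p)$ becomes $P_C(tu+(1-t)p)$. Affine families become linear.

Step $n$ of a scheme is a $(1-\alpha t_n)$-contraction, and $\|x_n\|\le\max\{\|x_0\|,\|u\|\}$. Condition (1.4) gives $t_{n+1}/t_n=1-o(t_n)$ and $\sum t_n=\infty$. Hence $\prod_{k<n}(1-\alpha t_k)=O(t_n)$, and the order does not depend on $x_0$. If $C=H$, then $\alpha t_n\|u\|\le\|x_n\|+\|x_{n+1}\|$, which is why we cap the order at $1$.

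For small $t>0$, put
$$I(t)=\{n:\ t/2<t_n\le t\},\qquad L(t)=|I(t)|.$$
By (1.4), $tL(t)\to\infty$ as $t\to0$. The letter $K$ denotes constants that may depend on the family, the schemes and the starting points, but not on $n,s,t$ or a test point $y$.

Put $B_i=I-T_i$ and $B_\lambda=\sum_i\lambda_iB_i$. Nonexpansiveness means that

$$\langle B_ix-B_iy,x-y\rangle\ge\tfrac12\|B_ix-B_iy\|^2.\tag{2.1}$$

For $s>0$, let $w=w_\lambda(s)$ be the fixed point of the contraction $x\mapsto P_C\big((su+\sum_i\lambda_iT_ix)/(1+s)\big)$, and define
$$g_\lambda(s)=\langle u,w_\lambda(s)\rangle .$$
The characterization of $P_C$ gives

$$\langle B_\lambda w+s(w-u),x-w\rangle\ge0\qquad(x\in C).\tag{2.2}$$

In particular, $B_\lambda w=s(u-w)$ if $C=H$. Taking $x=0$ and using (2.1), we get

$$\|w\|^2\le g_\lambda(s)\le\|u\|^2,\qquad \tfrac12\|B_iw\|^2\le\langle B_iw,w\rangle\le \frac{s\,g_\lambda(s)}{\lambda_i}.\tag{2.3}$$

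**Lemma 2.1** ([18]). *Suppose that $a_n\ge0$ and $a_{n+1}\le(1-\gamma_n)a_n+o(\gamma_n)$, where $\gamma_n\in(0,1)$ and $\sum\gamma_n=\infty$. Then $a_n\to0$.*

**Lemma 2.2** ([14]). *Let $\mathcal G\subset H\times H$ be monotone, that is, $\langle\pi-\pi',b-b'\rangle\ge0$ for all $(\pi,b),(\pi',b')\in\mathcal G$. Then there is a nonexpansive $T:H\to H$ with $T(\pi+b)=\pi$ for all $(\pi,b)\in\mathcal G$.*

Here $T$ is the resolvent of a maximal monotone extension of $\mathcal G$.

## 3. Main results

### 3.1. Comparison of the orders

One inequality serves both to prove rates and to extract information from them. It uses a periodic corrector, as in the classical method of averaging.

**Lemma 3.1.** *Let $\{x_n\}$ be generated by a scheme with weight vector $\lambda$. Let $y\in C$, $\|y\|\le\|u\|+1$, and $\rho=\max_i\|B_iy\|$. There are vectors $c_n$ with $\|c_n\|\le2N\rho$ such that $D_n=\|x_n-y-c_n\|^2$ satisfies*

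$$D_{n+1}\le D_n-2\alpha\langle B_\lambda y+t_n(x_n-u),x_n-y\rangle+K(\rho^2+t_n^2).\tag{3.1}$$

*Proof.* Write $x=x_n$ and $t=t_n$. Let $\lambda^n$ be the $[n+1]$-th unit vector for (1.1), and $\lambda^n=\lambda$ otherwise. Put
$$B^n=\sum_i\lambda_i^nB_i,\qquad d=B^nx-B^ny,\qquad E^2=\sum_i\lambda^n_i\|B_ix-B_iy\|^2.$$
Then $\|d\|\le E$ and $\langle d,x-y\rangle\ge E^2/2$.

Let $p_i=T_ix$ for (1.3), and $p_i=x-B^nx$ otherwise. Put $q_i=P_C(tu+(1-t)p_i)-p_i$ and $q=\sum_i\lambda_i^nq_i$. In every case,
$$x_{n+1}=x-\alpha B^nx+\alpha q.$$
Since $p_i\in C$, we have $\|q_i\|\le Kt$. Also $\langle q_i+t(p_i-u),p_i+q_i-y\rangle\le0$ and $\sum_i\lambda_i^n\|p_i-x\|\le E+\rho$. Therefore
$$\|q\|\le Kt,\qquad\langle q+t(x-u),x-y\rangle\le Kt(E+\rho+t).$$

Define $c_0=0$ and $c_{n+1}=c_n-\alpha(B^ny-B_\lambda y)$. This sequence is $N$-periodic, so $\|c_n\|\le2N\rho$. Moreover,
$$x_{n+1}-y-c_{n+1}=(x-y-c_n)-\alpha(d+B_\lambda y-q).$$
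Expanding the square gives
$$D_{n+1}\le D_n-2\alpha\langle B_\lambda y+t(x-u),x-y\rangle-\alpha(1-\alpha)E^2+K(\rho+t)(E+\rho+t).$$
Young's inequality now yields (3.1). □

**Theorem 3.2.** *Let two schemes, with weight vectors $\lambda$ and $\mu$, have orders $\theta$ and $\sigma$ on the same family. Then $\sigma\ge\varphi(\theta)$. The schemes may use different factors $\alpha\in(0,1)$ and different sequences satisfying (1.4).*

*Proof.* The proof has five steps.

**Step 1.** *If $g_\lambda(s)=O(s^\beta)$ with $0<\beta\le1$, then every scheme with weight vector $\lambda$ satisfies $\|x_n\|^2=O(t_n^\beta)$.*

Fix a small $s$. Put $w=w_\lambda(s)$, $G=g_\lambda(s)+s$ and $\tau_n=t_n/s$. Let $D_n$ correspond to $y=w$, and for $n\ge m:=\min I(s)$ set
$$V_n=\tau_nD_n+(1-\tau_n)\|x_n\|^2 .$$
By (2.3), we have $\rho^2+t_n^2\le KsG$ and
$$V_n\le2\|x_n\|^2+KG,\qquad\|x_n\|^2\le2V_n+KG.$$

For $n\in I(s)$, add $\tau_n$ times (3.1) with $y=w$ to $1-\tau_n$ times (3.1) with $y=0$. By (2.2), the combined inner product is at least
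$$t_n\big[\|x_n\|^2-(1+\tau_n)\langle x_n,w\rangle+\|w\|^2-(1-\tau_n)g_\lambda(s)\big]\ge t_n\big[\tfrac12\|x_n\|^2-KG\big].$$
The terms $\langle u,x_n\rangle$ have cancelled. Hence
$$\tau_nD_{n+1}+(1-\tau_n)\|x_{n+1}\|^2\le(1-\alpha s/4)V_n+KsG.$$
Replacing $\tau_n$ by $\tau_{n+1}$ increases the left side by at most $o(s)\|x_{n+1}\|^2$. For small $s$, it follows that $V_{n+1}\le(1-\alpha s/8)V_n+KsG$, and so

$$\|x_n\|^2\le4(1-\alpha s/8)^{n-m}\|x_m\|^2+KG\qquad(m\le n\le m+L(s)).\tag{3.2}$$

Let $m_k=\min I(2^{-k})$. Since $sL(s)\to\infty$, for large $k$ we obtain
$$\|x_{m_{k+1}}\|^2\le\tfrac14\|x_{m_k}\|^2+K\big(g_\lambda(2^{-k})+2^{-k}\big).$$
Thus $\|x_{m_k}\|^2=O(2^{-k\beta})$, and (3.2) covers the other indices.

In Steps 2–4, a scheme with weight vector $\lambda$ is assumed to satisfy $\|x_n\|=O(t_n^\beta)$, where $0<\beta<1$. For small $t$, write $e=t^\beta$ and $L=L(t)$. Then $\|x_n\|\le Ke$ for $n\ge\min I(t)$.

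**Step 2.** *We have $g_\lambda(s)=O(s^\beta)$, and $g_\mu(s)=O(s^{\beta/(2-\beta)})$ for every weight vector $\mu$.*

Let $0<s\le t$, $y=w_\mu(s)$ and $h=g_\mu(s)$. By (2.3),
$$\rho^2\le Ksh,\qquad D_n\le K(e^2+h),\qquad\langle x_n-u,x_n-y\rangle\ge h-Ke .$$
Sum (3.1) over $I(t)$ and divide by $\alpha Lt$. This gives

$$h\le Ke+K\Big(\frac st+\frac1{Lt}\Big)h+\frac2t\max_{n\in I(t)}\langle B_\lambda y,y-x_n\rangle.\tag{3.3}$$

If $\mu=\lambda$, then (2.2) bounds the maximum by $s(h+Ke)$. Taking $s=\delta t$ with a small fixed $\delta>0$ gives $h\le Ke$.

For general $\mu$, (2.3) bounds the maximum by $Ksh+Ke\sqrt{sh}$. Take $s=t^{2-\beta}$. Then (3.3) becomes $h\le Ke+K\sqrt{eh}+o(1)h$, so again $h\le Ke$.

**Step 3.** *For an affine family, $g_\mu(s)=O(s^\beta)$ for every $\mu$.*

Keep $y$ and $h$ as above. The adjoints $T_i^*$ are nonexpansive, so $\|B_i^*y\|^2\le2\langle B_iy,y\rangle\le Ksh$. Take the inner product of
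$$x_{n+1}-x_n=\alpha t_n(u-x_n)-\alpha(1-t_n)B^nx_n$$
with $y$ and sum over $I(t)$. We obtain
$$Lth\le Ke\sqrt h\,(1+Lt+L\sqrt s).$$
The choice $s=t^2$ gives $h\le Ke^2=Ks^\beta$.

**Step 4.** *For an affine family and $\beta<1/2$, we have $g_\lambda(s)=O(s^{2\beta})$.*

Write $g=g_\lambda$, and note that $t\le e^2$. For $w=w_\lambda(s)$ and $y=\kappa w$ with $\kappa\ge1$, linearity gives $B_\lambda y=\kappa s(u-w)$. The inner product in (3.1) is therefore at least
$$(t_n-\kappa s)\big(\kappa g(s)-\langle u,x_n\rangle\big)-\kappa(s+t_n)\langle w,x_n\rangle .$$
We use this twice. Each time we divide (3.1) by $|t_n-\kappa s|$ and average over $I(t)$. The factors $1/|t_n-\kappa s|$ will be monotone and at most $4/t$. By summation by parts, the differences $D_n-D_{n+1}$ then contribute at most $K\max D_n/(Lt)$. Let $a$ be the mean of $\langle u,x_n\rangle$ over $I(t)$.

First take $\kappa=1$ and $s=2t$. Using (2.3), we get
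$$a\le K\big(g(2t)+e^2\big).$$

Next fix $\kappa\ge1$ and $0<\delta\le1/4$, and take $s=\delta t/\kappa$ and $h=g(s)$. By Step 2, $\|y\|\le1$ for small $t$. Also $\rho^2\le K\delta\kappa th$. Hence
$$\kappa h-a\le K\kappa e\sqrt h+K\delta\kappa h+Kt+\frac{K(e^2+\kappa^2h)}{Lt},$$
with $K$ independent of $\delta$ and $\kappa$.

Fix $\delta$ so that $K\delta\le1/4$, and combine the two estimates. For all $t$ below a threshold depending on $\kappa$,
$$g(\delta t/\kappa)\le\frac K\kappa\,g(2t)+Kt^{2\beta}.$$
Put $r=\delta/(2\kappa)$. Since $2\beta<1$, we can choose $\kappa$ with $K/\kappa\le r^{2\beta}/2$. Then $f(s)=g(s)/s^{2\beta}$ satisfies $f(rs)\le f(s)/2+K'$ for all $s\le s_0$, with some constants $K'$ and $s_0>0$. As $f$ is bounded on $[rs_0,s_0]$, it is bounded on $(0,s_0]$.

**Step 5.** There is nothing to prove if $\theta=0$. Otherwise apply Steps 2–4 to the first scheme with $\beta<\theta$, and then Step 1 to the second scheme. Letting $\beta$ increase to $\theta$, or to $\min\{\theta,1/2\}$ in Step 4, gives the four entries of the table. □

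*Remark 3.3.* We have $\mathrm{Fix}(\sum_i\lambda_iT_i)=F$ by [4], so $w_\lambda(s)\to0$ as $s\to0$ by [6, 20]. Thus $g_\lambda(s)\to0$, and the estimates of Step 1 show that every scheme converges to $x^*$. The condition $F=\mathrm{Fix}(T_N\cdots T_1)$, used in [17] for relaxation factors tending to $1$, is not needed here.

### 3.2. Every permitted pair of orders occurs

Let $C=H$. When $t_n$ is frozen at $t$, a scheme has a unique *cycle* $z(t)=(z_1,\dots,z_N)$, defined by

$$z_i=tu+(1-t)\sum_jM_{ij}T_jz_j.\tag{3.4}$$

For a simultaneous scheme, $M_{ij}=\lambda_j$. For the cyclic scheme, with indices modulo $N$,
$$M_{i,i-k}=\frac{\alpha(1-\alpha)^{k-1}}{1-(1-\alpha)^N}\qquad(1\le k\le N).$$
In the cyclic case, (3.4) is equivalent to $z_{i+1}=(1-\alpha)z_i+\alpha(tu+(1-t)T_iz_i)$, and $M$ is invertible.

In both cases, $M$ is a positive stochastic matrix whose stationary vector is the weight vector $\lambda$. Hence $M-I$ has kernel $\mathbb R\mathbf 1$ and range $\lambda^\perp$, and the restriction of $M$ to $\lambda^\perp$ has spectral radius less than $1$. We write $\|z\|=\max_i\|z_i\|$.

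**Lemma 3.4.** *Suppose that, for small $t$, the cycle is nonzero and continuously differentiable, with $t\|\dot z(t)\|\le K\|z(t)\|$. Then $\|x_n\|=O(t_n^\beta)$ if and only if $\|z(t)\|=O(t^\beta)$. The hypothesis holds whenever the $T_i$ are linear and $u\ne0$.*

*Proof.* Put $\omega_n=\|z(t_n)\|$. Since $\log(t_n/t_{n+1})=o(t_n)$, Gronwall's inequality gives $\|z(t)-z(t_n)\|=o(t_n)\omega_n$ uniformly on $[t_{n+1},t_n]$. Thus $\epsilon_n=\|x_n-z_{[n+1]}(t_n)\|/\omega_n$ satisfies
$$\epsilon_{n+1}\le(1-\alpha t_n+o(t_n))\epsilon_n+o(t_n).$$
Lemma 2.1 gives $\epsilon_n\to0$. Therefore $\max_{0\le k<N}\|x_{n+k}\|/\omega_n\to1$, which proves the equivalence.

In the linear case, (3.4) reads $z=t\mathbf u+(1-t)Sz$ with $\|S\|\le1$. Then $\dot z=z/t-(I-(1-t)S)^{-1}Sz$, so $t\|\dot z\|\le2\|z\|$. □

**Theorem 3.5.** *Fix $N\ge2$, a cyclic scheme, a simultaneous scheme, and one of the two classes of families in the table. Let $\theta,\sigma\in[0,1]$ satisfy $\sigma\ge\varphi(\theta)$ and $\theta\ge\varphi(\sigma)$. Then the class contains a family on $C=H=\ell^2$ for which the two schemes have orders $\theta$ and $\sigma$, respectively.*

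*Proof.* Relabel the schemes so that $\theta\ge\sigma$. The *fast* scheme has weight vector $\lambda$ and matrix $M$, and the *slow* scheme has $\mu$ and $M'$. Either may be the cyclic one.

The order on an orthogonal sum of two families is the smaller of their orders. By adding a summand with $T_j=0$ and $u=0$, it suffices to work in any separable Hilbert space. We need four constructions.

**Step 1.** *Affine families with $\sigma=\theta$ and, if $\lambda\ne\mu$, with any $\sigma\in[\theta/2,\theta]$.*

Regard $L^2((0,v_0);\mathbb C)$, $v_0<1$, as a real Hilbert space. For $1\le k\le2$ and $\xi\in[-1,1]^N$, let $T_j$ be multiplication by $1-v^k-\mathrm i\xi_jv$. Its modulus is at most $1$, and $F=\{0\}$.

Put $\gamma_j=t+(1-t)(v^k+\mathrm i\xi_jv)$ and $|\gamma|=\max_j|\gamma_j|$. Consider either scheme, with weight vector $\nu$ and matrix $\widehat M$. At each $v$, equation (3.4) becomes
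$$(I-\widehat M)z=tu\mathbf 1-\widehat M(\gamma_jz_j)_j .$$
Averaging with $\nu$ gives $tu=\sum_j\nu_j\gamma_jz_j$. For small $|\gamma|$ and $\bar z=\sum_j\nu_jz_j$, it follows that
$$z_j=\bar z\,(1+O(|\gamma|)),\qquad tu=\bar z\Big(\sum_j\nu_j\gamma_j+O(|\gamma|^2)\Big).$$
If $v_0$, $\xi$ and $t$ are small, then $|\gamma|^2$ is at most a small multiple of $t+v^k$. Consequently,
$$|z_j(t)(v)|\asymp\frac{t\,|u(v)|}{t+v^k+|\langle\nu,\xi\rangle|\,v}.$$

For $\theta>0$, take $u(v)=v^{\theta-1/2}$. Integration and Lemma 3.4 give order $\theta/k$ if $\langle\nu,\xi\rangle=0$, and order $\theta$ otherwise. The choice $\xi=0$, $k=1$ gives the pair $(\theta,\theta)$. The same choice with $u(v)=v^{-1/2}/\log(1/v)$ gives $(0,0)$. If $\lambda\ne\mu$, take a small $\xi\in\mu^\perp\setminus\lambda^\perp$ and $k=\theta/\sigma$.

**Step 2.** *Affine families with $\lambda=\mu$ and $1/2\le\sigma\le\theta\le1$.*

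By Step 1 and orthogonal sums, we may assume $\theta=1$. On $\mathbb R\oplus L^2(0,1)$, take $u=(1,0)$ and
$$T_j(a,f)=\big(\tau_ja,\ (1-v)f+\xi_ja\phi\big),\qquad\phi(v)=\frac{c\,v^{\sigma-1/2}}{\log(2/v)}.$$
Here $\tau_1=1/2$, $\tau_j=0$ for $j>1$, and $|\xi_j|\le1$. Choose $c>0$ with $\int\phi^2/v\le1/4$. By convexity,
$$|(1-v)f+\xi_ja\phi|^2\le(1-v)f^2+a^2\phi^2/v,$$
so $T_j$ is nonexpansive. Again $F=\{0\}$.

Write the fast cycle as $z_j=(a_j,f_j)$. Then $a_j=t\zeta_j+O(t^2)$, where $\zeta_j=1+M_{j1}\zeta_1/2>0$. Define $\zeta'$ from $M'$ in the same way. This vector is constant for the simultaneous scheme and nonconstant for the cyclic one. We can therefore choose $\xi$ orthogonal to $\zeta$ but not to $\zeta'$.

For either scheme, split the second component of (3.4) into its mean and its part in $\mathbf 1^\perp$. This gives
$$\bar f=\frac{(1-t)\phi}{t+v-tv}\cdot\frac1N\sum_j\xi_ja_j,\qquad|f_j-\bar f|\le Kt\phi .$$
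For the fast scheme the sum is $O(t^2)$, so $\|z(t)\|\asymp t$. For the slow scheme,
$$\|z(t)\|\asymp t+t\|\phi/(t+v)\|=t^{\sigma+o(1)}.$$

For the two nonlinear constructions, we prescribe the images $\pi_j(t)=T_jz_j(t)$. Equation (3.4) then determines $z_j=\pi_j+b_j$, where

$$b_j=tu+((M-I)\pi)_j-t(M\pi)_j.\tag{3.5}$$

We do the same for the slow scheme, using primes and the parameter $s$. All curves will tend to $(0,0)$. Suppose that, for each $j$, the union of the curves $(\pi_j,b_j)$ and $(\pi'_j,b'_j)$ is monotone for small parameters. Then Lemma 2.2 supplies mappings that fix $0$ and have these cycles.

In both constructions, $\|z(t)\|\asymp t^\theta$ and $\|z'(s)\|\asymp s^\sigma$, and differentiation of the formulas verifies the hypothesis of Lemma 3.4. In particular, the iterates tend to $0$, so $P_Fu=0$ by Remark 3.3. Only monotonicity remains to be checked.

For $a,r>0$, put $A=\max\{a,r\}$ and $\Delta=|a-r|/A$. We use $|a^\beta-r^\beta|\le KA^\beta\Delta$ for $\beta>0$, and $|a^\beta-r^\beta|\ge A^\beta\Delta$ for $\beta\ge1$. Below, $o(1)$ refers to $A\to0$.

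**Step 3.** *Arbitrary families with $\lambda=\mu$, $\theta>0$ and $\theta/2\le\sigma\le\theta$.*

Choose $\chi\in\mathbf 1^\perp$ with no zero entry. On $\mathbf 1^\perp$, one of $M,M'$ vanishes and the other is invertible. Solve $(M-M')\eta'=2\chi-M\chi$, and put
$$\eta=\eta'+\chi,\qquad\xi=(M-I)\eta,\qquad\xi'=(M'-I)\eta'.$$
Then $\eta-\eta'=\xi-\xi'=\chi$. Let $m=1/\theta$, $t=a^m$ and $s=r^m$. In $\mathbb R^3$, take $u=e_1$ and
$$\pi_j=\big(a,\ \varepsilon\eta_ja^{(m+1)/2},\ 0\big),\qquad\pi_j'=\big(r,\ \varepsilon\eta'_jr^{(m+1)/2},\ \varepsilon^2r^{m\sigma}\big).$$
By (3.5),
$$b_j=\big(a^m-a^{m+1},\ \varepsilon(\xi_j-a^m(M\eta)_j)a^{(m+1)/2},\ 0\big).$$
The first two coordinates of $b'_j$ are analogous, and its third is $-\varepsilon^2r^{m+m\sigma}$.

Take any two points of the union, with small parameters $a,r$. The first coordinate contributes at least $\frac12A^{m+1}\Delta^2$ to the monotonicity product. If the points lie on the same curve, the other coordinates contribute $O(\varepsilon^2)A^{m+1}\Delta^2$, because $2m\sigma\ge1$.

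If they lie on different curves, the second coordinate contributes
$$\varepsilon^2A^{m+1}\big(\chi_j+O(\Delta)\big)\big(\chi_j+O(\Delta)+o(1)\big)\ge\varepsilon^2A^{m+1}\big(\chi_j^2/2-K\Delta^2\big).$$
The third contributes at least $-\varepsilon^4A^{m+1}$. In each case, the total is nonnegative for small $\varepsilon$.

**Step 4.** *Arbitrary families with $\lambda\ne\mu$ and $\theta/(4-2\theta)\le\sigma<\theta/2$.*

Here $0<\theta<1$. Put $m=1/\theta>1$ and $\ell=2m-1$, so that $1/2\le\ell\sigma<1$. Since $\lambda^\perp+\mu^\perp=\mathbb R^N$, there are $\xi=(M-I)\eta$ and $\xi'=(M'-I)\eta'$ with
$$\xi+\xi'=-\mathbf 1.$$
Fix $R>4\max_j|\xi'_j|$.

Choose a smooth $\phi\ge0$ supported in $[1/2,1]$ with $\int\phi(v)v^{m-2}\,dv=1$. Choose a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. In $E=L^2((0,\infty),dv/v)$, define
$$X(a)(v)=a\,\phi(v/a),\qquad Y(r)(v)=r\,v^{m-1}\psi\big(v/(Rr)\big).$$
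Scaling gives
$$\|X(a)\|+a\|\dot X(a)\|\le Ka,\qquad\|Y(r)\|+r\|\dot Y(r)\|\le Kr^m,$$
and

$$0\le\langle X(a),Y(r)\rangle\le ra^m,\quad\text{with equality on the right if }a\le Rr.\tag{3.6}$$

In $\mathbb R^3\oplus E$, take $u=e_1$, $t=a^m$, $s=r^\ell$ and
$$\pi_j=a(e_1+e_2)+\varepsilon^{-1}X(a)+\eta_jt(e_1-e_2),\qquad\pi'_j=re_1+\varepsilon r^{\ell\sigma}e_3+\varepsilon\eta'_jY(r).$$
Then
$$b_j=te_1+\xi_jt(e_1-e_2)-t(M\pi)_j,\qquad b'_j=se_1+\varepsilon\xi_j'Y(r)-s(M'\pi')_j .$$

For two points of the slow curve, the $e_1$-coordinate contributes at least $\frac34A^{\ell+1}\Delta^2$. The remaining components contribute $O(\varepsilon^2)A^{\ell+1}\Delta^2$, since $2m=\ell+1$ and $2\ell\sigma\ge1$. Fix $\varepsilon$ so that the total is at least $\frac12A^{\ell+1}\Delta^2$.

For two points of the fast curve, the orthogonality of $e_1+e_2$ and $e_1-e_2$ gives the lower bound
$$\big(A^{m+1}-KA^{2m}-KA^{m+2}\big)\Delta^2=(1-o(1))A^{m+1}\Delta^2 .$$

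Letting one parameter tend to zero in these bounds gives $\langle\pi_j,b_j\rangle\ge(1-o(1))at$ and $\langle\pi'_j,b'_j\rangle\ge rs/2$. Direct calculation gives
$$\langle\pi'_j,b_j\rangle=(1+\xi_j)rt+o(at),\qquad\langle\pi_j,b'_j\rangle=(1+o(1))as+\xi'_j\langle X(a),Y(r)\rangle .$$
Since $1+\xi_j=-\xi'_j$, we conclude that
$$\langle\pi_j-\pi'_j,b_j-b'_j\rangle\ge\tfrac12at+\tfrac12rs-2as+\xi'_j\big(rt-\langle X(a),Y(r)\rangle\big).$$
By (3.6), the last term vanishes if $a\le Rr$, and is at least $-at/4$ otherwise. If $a\le r/4$, then $2as\le rs/2$. If $a>r/4$, then $s\le(4a)^\ell=o(t)$, so $2as\le at/4$. The product is therefore nonnegative.

The four steps cover every permitted pair. □

## 4. Applications

Let $C_1,\dots,C_N\subset H$ and $Q_1,\dots,Q_J\subset H_2$ be closed convex subsets of Hilbert spaces, and let $A:H\to H_2$ be a nonzero bounded linear operator. The multiple-set split feasibility problem [5] asks for $x\in\bigcap_iC_i$ with $Ax\in\bigcap_jQ_j$. For $\beta_j>0$, put

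$$f(x)=\frac\gamma2\sum_j\beta_j\,d(Ax,Q_j)^2,\qquad T_i=P_{C_i}(I-\nabla f),\qquad0<\Lambda:=\gamma\|A\|^2\sum_j\beta_j<2.\tag{4.1}$$

If the problem is consistent, these mappings are nonexpansive and $F$ is its solution set [19]. For such families, unequal weights cause no additional loss.

**Theorem 4.1.** *Assume that the problem is consistent, and take $C=H$. If two schemes with arbitrary positive weight vectors have orders $\theta$ and $\sigma$ for (4.1), then $\sigma\ge\theta/2$. If all $C_i$ and $Q_j$ are affine subspaces, then $\sigma\ge\min\{\theta,1/2\}$.*

*Proof.* Translate as in Section 2. The function $f$ is convex, $f\ge f(0)=0$, and $\nabla f$ is $\Lambda$-Lipschitz. We use the standard inequalities $\|\nabla f(x)\|^2\le2\Lambda f(x)$ and
$$\langle\nabla f(x),x-y\rangle\ge f(x)-f(y)+\frac1{2\Lambda}\|\nabla f(x)-\nabla f(y)\|^2 .$$
Since $\Lambda<2$, they imply $\|x-\nabla f(x)-y\|^2\le\|x-y\|^2+Kf(y)$. The characterization of projections gives $\|P_{C_i}p-y\|^2\le\|p-y\|^2+d(y,C_i)^2$ for all $p,y$. Hence
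$$\langle B_ix,x-y\rangle\ge-K\big(f(y)+d(y,C_i)^2\big).$$

Next, $d(y,C_i)^2\le\|B_iy\|^2\le2\langle B_iy,y\rangle$, and
$$2\langle B_iy,y\rangle\ge\|y\|^2-\|y-\nabla f(y)\|^2\ge(2-\Lambda)\langle\nabla f(y),y\rangle\ge(2-\Lambda)f(y).$$
Thus $\langle B_ix,x-y\rangle\ge-K\langle B_iy,y\rangle$ for all $x,y$.

Take $x=w_\lambda(t)$ and $y=w_\mu(s)$. By (2.3),
$$-Ks\,g_\mu(s)\le\langle B_\lambda x,x-y\rangle=t\langle u-x,x-y\rangle\le t\big(g_\lambda(t)-\tfrac34g_\mu(s)\big).$$
So $g_\mu(\delta t)\le2g_\lambda(t)$ for a small fixed $\delta$. Steps 1, 2 and 4 in the proof of Theorem 3.2 now give both assertions. □

The factor $1/2$ is attained even for ordinary convex feasibility, where $Q_j=H_2$ and $T_i=P_{C_i}$.

**Theorem 4.2.** *Let $N=3$. Fix a cyclic scheme and a simultaneous scheme with uniform weights. For each $0<\theta<1$, there are three intersecting closed convex sets in $\mathbb R^3$ whose projections give simultaneous order $\theta$ and cyclic order $\theta/2$. If $\theta\le2/3$, there are also three such sets for which these orders are interchanged.*

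*Proof.* Define $k>1$ by $(2k-1)\theta=1$. Let $\psi$ be smooth, odd and compactly supported, with $\psi'(0)=1$. Put
$$G(a,c)=(a+c^2)_+^k,\qquad G_j(a,c)=G(a,c)+\kappa_ja^k\psi(c/\sqrt a),$$
where $\kappa_1=0$ and the last term is zero for $a\le0$. These functions satisfy $G_j(r^2a,rc)=r^{2k}G_j(a,c)$ for $r>0$.

The Hessian of $G$ is positive definite where $G>0$. By homogeneity and compactness, for small $\kappa$ each $G_j$ is locally convex off the origin. It is then convex by continuity, and $G/2\le G_j\le2G$. Take $u=e_1$, $\eta=(-1,1,1)$ and
$$C_j=\{(a,c,w):\ \eta_jw\ge G_j(a,c)\}.$$
Then $F=\{(a,c,0):a+c^2\le0\}$ and $P_Fu=0$.

For either scheme, we seek a cycle of the form
$$\pi_j=(a_j,c_j,\eta_jG_j),\qquad z_j=\pi_j+\nu_j(\nabla G_j,-\eta_j),\qquad\nu_j>0,$$
with $G_j$ evaluated at $(a_j,c_j)$. This form ensures $P_{C_j}z_j=\pi_j$. The third coordinate of (3.4) gives
$$\nu_j=G_j-(1-t)\eta_j\sum_lM_{jl}\eta_lG_l.$$
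Substitute $a_j=t^\theta p_j$ and $c_j=t^{\theta/2}q_j$, and from now on evaluate $G_j$ and $\nu_j$ at the scaled variables. The other two coordinates become
$$(I-M)p=t^{1-\theta}U,\qquad(I-M)q=-tW,$$
where
$$U_j=1-t^\theta(Mp)_j-\nu_j\partial_aG_j,\qquad W_j=(Mq)_j+\nu_j\partial_cG_j .$$

Replace these equations by their projections onto $\mathbf 1^\perp$, together with $\sum U_j=\sum W_j=0$. The new system is equivalent for $t>0$, and it is smooth in $\kappa$ and $\tau=(t^\theta,t^{1-\theta})$. At $\tau=0$, the projected equations are nondegenerate on $\mathbf 1^\perp$ and force $p$ and $q$ to be constant vectors.

Put $n_j=1-\eta_j(M\eta)_j>0$, and let $\bar n$ be their mean. At $\tau=0$ and $\kappa=0$, the remaining two equations are
$$\bar nG\,\partial_aG=1,\qquad q+\bar nG\,\partial_cG=0 .$$
They have the solution $(p_0,0)$ with $\bar nkp_0^{2k-1}=1$, and their Jacobian there is diagonal and invertible. The implicit function theorem gives a smooth solution $(p,q)(\tau,\kappa)$ with $\nu_j>0$. Since $G_j(a,0)=a^k$ and $\partial_cG_j(a,0)=\kappa_ja^{k-1/2}$, local uniqueness shows that
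$$q(0,\kappa)=0\quad\Longleftrightarrow\quad n_2\kappa_2+n_3\kappa_3=0 .$$

For the simultaneous scheme $n_3=n_2$, whereas for the cyclic scheme $n_3=(1-\alpha)n_2$. Choose a small nonzero $(\kappa_2,\kappa_3)$ satisfying the last equation for the scheme intended to be fast. The other scheme then has $\|z(t)\|\asymp t^{\theta/2}$.

For the fast scheme, $q$ and $t\dot q$ are $O(t^\theta+t^{1-\theta})$. Hence $\|z(t)\|\asymp t^\theta$ if $\theta\le2/3$. If the fast scheme is simultaneous, this restriction is unnecessary. Indeed, $\kappa_3=-\kappa_2$, so the reflection $c\mapsto-c$ preserves $C_1$ and exchanges $C_2$ and $C_3$. By uniqueness, the second coordinate of the cycle then vanishes.

In each case, differentiation gives $t\|\dot z\|\le K\|z\|$, and Lemma 3.4 applies. □

## 5. Conclusions

For constant relaxation in $(0,1)$, fixed positive weights and parameters satisfying (1.4), Theorems 3.2 and 3.5 describe all pairs of orders of the cyclic and simultaneous iterations. The orders differ by at most a factor of two for uniform weights. For any other weights the ratio is less than four, and it can be arbitrarily close to four. We have not treated $t_n=c/n$, variable relaxation factors or weights, or the iteration of [17] that applies the whole product $T_N\cdots T_1$ at each step.
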